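\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A sharp doubly logarithmic transition for the multivariate Ingham inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

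\begin{document}
\maketitle

\begin{abstract}
Ingham's inequality bounds the coefficients of an exponential sum with $q$-separated parameters by its samples on a cube of side length $n$. In $d$ variables it is known to hold once $nq$ is of order $\log d$. We show that for every such sum the inequality holds on all but a vanishing proportion of the cubes already when $nq\ge(\frac1\pi+o(1))\log\log d$. The result covers vector valued sums whose coefficients are orthogonal at nearby parameters, and in this class it is sharp, including the constant $\frac1\pi$. The same transition gives the max-norm distance within which every positive quadrature rule on the torus can be transported to Lebesgue measure, up to a small loss of mass. For parameters in a separated union of $m$ cosets of a subgroup, we deduce that Prony's method succeeds when $nq$ is of order $\log(m\log d)$. The proofs use the spread lemma from probabilistic combinatorics and a concavity argument in place of a sign-localized test function.
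\end{abstract}

\section{Introduction}

Prony's method recovers a sum of Dirac measures on the $d$-dimensional torus from its trigonometric moments of order $n$. If the parameters have separation distance $q$ in the maximum norm, its success follows from an inequality of Ingham type \cite{In36}. In one variable the transition takes place at $nq=1$, see e.g.~\cite{Mo15}. In several variables the classical sufficient condition has order $\sqrt d$ \cite{KoLo05,PoTa13}. Kunis, M\"oller, Peter, and von der Ohe \cite{KMPO18} weakened it to $nq>3+2\log d$, and explicit bounds on singular values under a logarithmic condition were given in \cite{KuNaSt22}.

These multivariate proofs sum the squared moments against a band-limited function which has positive integral and is non-positive outside the cube. Such functions cannot give a condition independent of $d$, see \cite[Sect.~5.7]{OlUl12} and \cite{CEGK17}. They are also the tool behind bounds for the holes of positive quadrature rules \cite{Ku26}. It is therefore natural to ask how much of the logarithm is real.

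We give a complete answer for typical cubes. Call the cube $b+\{0,\hdots,n\}^d$ good for an exponential sum $f$ with coefficients $\hat f_j$ if
\begin{equation}\label{eq:good}
 \sum_{k\in b+\{0,\hdots,n\}^d}\|f(k)\|^2\ge q^{-d}\sum_{j=1}^M\|\hat f_j\|^2 .
\end{equation}
We allow vector coefficients and only require orthogonality at parameters closer than $q$, which is all that the proof in \cite{KMPO18} uses. For fixed $\gamma>0$ and $d\to\infty$, the following holds.
\begin{itemize}
 \item If $nq\ge(\frac1\pi+\gamma)\log\log d$, then for every $f$ the proportion of good cubes tends to one.
 \item There are nonzero sums with $nq\ge(\frac1\pi-\gamma)\log\log d$ which vanish identically on a proportion of the cubes tending to one.
\end{itemize}
To our knowledge, neither an upper bound of order $o(\log d)$ nor an unbounded lower bound was known for this problem. The upper bound cannot come from a single test function, since such a function treats all translates of the cube alike. Instead, we show with the spread lemma \cite{ALWZ21,FKNP21,PaPh24,Be23} that a box with a few randomly chosen long sides captures enough energy. Concavity then shows that, on average over translates, the cube with the same mean side length does at least as well.

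Section \ref{sec:ingham} proves both halves of the transition, and Section \ref{sec:quad} carries it over to positive quadrature rules. In Section \ref{sec:prony} we remove the exceptional cubes for unions of cosets and obtain a condition for Prony's method. We also show that the logarithm is necessary if separation is relaxed to one parameter per grid cell. We do not decide whether $nq=o(\log d)$ gives full rank of the Vandermonde matrix for \emph{arbitrary} separated parameters, see Remark \ref{rem:open}.

\section{Main results}

Lemma \ref{lem:box} on random boxes and Lemma \ref{lem:concave} on concavity are the two ingredients of all upper bounds. We apply them to the energy of an exponential sum in Theorem \ref{thm:ingham}, to the volume of neighborhoods in Theorem \ref{thm:quad}, and to the rank of a Vandermonde matrix in Theorem \ref{thm:rank}. The matching lower bound is Theorem \ref{thm:sharp}.

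\subsection{Preliminaries}\label{sec:prelim}

We assume $d\ge3$ and $0<q\le\frac12$. The symbol $C_\gamma$ denotes positive constants which depend only on $\gamma>0$ and may differ between statements. We write $|t|:=\min_{r\in\Z^d}\|t+r\|_\infty$ and $\hat\varphi(v):=\int\varphi(x)\e^{-2\pi\ii vx}\dd x$. A box is a nonempty set of the form $\prod_{s=1}^d[a_s,b_s)\subset\R^d$.

For distinct parameters $t_1,\hdots,t_M\in[0,1)^d$ and coefficients $\hat f_j$ in a finite dimensional Hilbert space, let
\begin{equation*}
 f(k):=\sum_{j=1}^M\hat f_jz_j^k,\qquad z_j:=\e^{-2\pi\ii t_j},\qquad k\in\Z^d .
\end{equation*}
We call $f$ \emph{$q$-orthogonal} if $\langle\hat f_j,\hat f_\ell\rangle=0$ whenever $0<|t_j-t_\ell|<q$. For nonzero scalar coefficients this means that the parameters are $q$-separated, i.e., $|t_j-t_\ell|\ge q$ for $j\ne\ell$. The Vandermonde matrix $A_n$ has the columns $v(k):=(z_j^k)_{j=1}^M$, $k\in\{0,\hdots,n\}^d$. For scalar coefficients, Prony's method computes the common zero set $V(\ker T_n)\subset\C^d$ of the polynomials whose coefficient vectors lie in the kernel of $T_n:=(f(\ell-k))_{k,\ell\in\{0,\hdots,n\}^d}$.

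A positive Borel measure $\mu$ on $\R^d$ is called \emph{flat} if
\begin{equation*}
 \int\varphi\dd\mu=\int\varphi(x)\dd x
\end{equation*}
for all Schwartz functions $\varphi\ge0$ with $\supp\hat\varphi\subset(-1,1)^d$. Such measures are called stealthy in statistical physics, see \cite{GhLe18}. Translates of flat measures are flat. If $f$ is $q$-orthogonal and $\sum_j\|\hat f_j\|^2=1$, then
\begin{equation}\label{eq:muf}
 \mu_f:=q^d\sum_{k\in\Z^d}\|f(k)\|^2\delta_{qk}
\end{equation}
is flat, because Poisson summation gives
\begin{equation*}
 \int\varphi\dd\mu_f=\sum_{j,\ell=1}^M\langle\hat f_j,\hat f_\ell\rangle\sum_{r\in\Z^d}\hat\varphi\Big(\frac{t_j-t_\ell+r}{q}\Big)=\hat\varphi(0).
\end{equation*}

We use the following form of the spread lemma. It originates in \cite{ALWZ21,FKNP21}. The stated dependence on $\eta$ follows from Bell's version \cite[Thm.~3]{Be23} of the Park--Pham theorem \cite{PaPh24}, since a family carrying a measure as below is not $\kappa$-small in the sense of these papers.

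\begin{thm}\label{thm:spread}
There is an absolute constant $K\ge1$ with the following property. Let $\ell\ge2$, $0<\eta\le\frac12$, $\kappa>0$, and let $\mathcal U$ be a family of subsets of a finite set $Y$, each of size at most $\ell$. Suppose that a random member $U$ of $\mathcal U$, with some distribution, satisfies $\Prob(U\supset S)\le\kappa^{|S|}$ for all $S\subset Y$. Let $W\subset Y$ contain each element independently with probability $p\ge K\kappa\log(\ell/\eta)$. Then $W$ contains a member of $\mathcal U$ with probability at least $1-\eta$.
\end{thm}

\subsection{Ingham's inequality}\label{sec:ingham}

We start with a nonnegative window whose tails have small band-limited majorants. Its main factor is the classical extremal function of van der Maas \cite{Ma54}.

\begin{lemma}\label{lem:window}
Let $0<\beta\le\frac1{16}$, let $\rho\ge2$ be sufficiently large in terms of $\beta$, and set
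\begin{equation*}
 \varepsilon:=\e^{-2\pi(1-2\beta)\rho},\qquad \rho_j:=\rho\,\e^{j\beta\rho},\quad j\ge0 .
\end{equation*}
Then there are Schwartz functions $w_0,w_1,\hdots\ge0$ on $\R$ with $\supp\hat w_j\subset(-1,1)$ such that
\begin{enumerate}
 \item $\int w_0=1$ and $w_0\le\frac18$,
 \item for $j\ge1$, we have $\int w_j\le\varepsilon^j$ and $w_j(x)\ge w_0(x)$ whenever $|x|\ge\rho_{j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a Schwartz function $g\ge0$ with $\int g=1$ and $\supp\hat g\subset[-\frac\beta2,\frac\beta2]$. Then $g\le\int|\hat g|\le\beta$. With $a:=1-\beta$, the function
\begin{equation*}
 c(x):=\cos^2\big(\pi a\sqrt{x^2-\rho^2}\big)
\end{equation*}
is entire of exponential type $2\pi a$. On the real line we have $0\le c\le c(0)=\cosh^2(\pi a\rho)$, and $c(x)\le1$ for $|x|\ge\rho$. By Bernstein's inequality and the Paley--Wiener theorem, $cg$ is a Schwartz function with spectrum in $[-1+\frac\beta2,1-\frac\beta2]$.

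For fixed $x$ we have $c(x)/c(0)\to1$ as $\rho\to\infty$. Dominated convergence thus gives
\begin{equation*}
 Z:=\int cg\ge\frac{c(0)}2\ge\frac18\e^{2\pi a\rho}
\end{equation*}
for large $\rho$, and $w_0:=cg/Z\le2\beta$ satisfies i). Fix an integer $r\ge\pi/\beta$ and put
\begin{equation*}
 w_j(x):=\frac{g(x)}{Z}\Big(\frac{x}{\rho_{j-1}}\Big)^{2r},\qquad j\ge1 .
\end{equation*}
This function dominates $w_0$ for $|x|\ge\rho_{j-1}$, since $c\le1$ there. Moreover,
\begin{equation*}
 \int w_j\le\Big(8\e^{-2\pi\beta\rho}\int x^{2r}g(x)\dd x\Big)\,\varepsilon\,\e^{-2\pi\rho(j-1)}\le\varepsilon^j
\end{equation*}
as soon as the factor in brackets is at most one.
\end{proof}

Under the window $w_0\otimes\cdots\otimes w_0$, a point drawn from a flat measure may leave $[-\rho,\rho]$ in about $\varepsilon d$ coordinates. A union bound therefore asks for $\rho$ of order $\log d$. The set of these coordinates is spread, however, and this lets us catch some of the mass in a random box as soon as $\varepsilon\log d$ is small.

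\begin{lemma}\label{lem:box}
Let $\gamma>0$, $m\in\N$, $0<\theta\le1$, $0<\eta\le\frac12$, and
\begin{equation}\label{eq:rho}
 2\rho\ge\Big(\frac1\pi+\gamma\Big)\log\Big(\frac m\theta\log\frac d\eta\Big)+C_\gamma .
\end{equation}
Then there are a Schwartz function $w\ge0$ on $\R^d$ with $\int w=1$ and $\supp\hat w\subset(-1,1)^d$, and independent random variables $R_1,\hdots,R_d\ge\rho$ with finitely many values and $\E R_s\le\rho+\frac1m$, such that the box $B:=\prod_{s=1}^d[-R_s,R_s)$ has the following property. If $\mu$ is flat and $0\le\nu\le\mu$ is a measure with $\int w\dd\nu\ge\theta$, then
\begin{equation*}
 \Prob\big(\nu(B)\ge2\theta\big)\ge1-\eta .
\end{equation*}
In particular, for $\theta=1$ this applies to $\nu=\mu$.
\end{lemma}

\begin{proof}
Choose $\beta\le\frac1{16}$ with $\frac1{\pi(1-3\beta)}\le\frac1\pi+\gamma$, apply Lemma \ref{lem:window}, and put
\begin{equation*}
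 w(x):=\prod_{s=1}^dw_0(x_s),\qquad \kappa:=\frac{2\varepsilon}\theta,\qquad p:=K\kappa\log\frac d\eta .
\end{equation*}
Condition \eqref{eq:rho} gives $\frac m\theta\log\frac d\eta\le\e^{2\pi(1-3\beta)\rho}$ and, for large $C_\gamma$, also $4K\rho\e^{\beta\rho}\le\e^{2\pi\beta\rho}$. Multiplying these inequalities, we get
\begin{equation}\label{eq:p}
 2p\rho\,\e^{\beta\rho}\le\frac1m .
\end{equation}
In particular, $\kappa\le p\le\frac14$ and hence $\varepsilon\le\theta/8$.

For $x\in\R^d$ let $j_s(x):=\min\{j\ge0:|x_s|<\rho_j\}$ and
\begin{equation*}
 U(x):=\{(s,i):1\le s\le d,\ 1\le i\le j_s(x)\}.
\end{equation*}
The weight of a set $U$ is the integral of $w$ over $\{x:U(x)=U\}$ with respect to $\nu$. The total weight is at least $\theta$. Given a finite set $S\subset\{1,\hdots,d\}\times\N$, let $a_s$ be the largest $i$ with $(s,i)\in S$, and $a_s:=0$ if there is none. If $U(x)\supset S$, then $w(x)\le\prod_sw_{a_s}(x_s)$ by Lemma \ref{lem:window}~ii). As $\mu$ is flat, we obtain
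\begin{equation}\label{eq:spread}
 \int_{\{U(x)\supset S\}}w\dd\nu\le\int\prod_{s=1}^dw_{a_s}(x_s)\dd\mu(x)\le\varepsilon^{a_1+\cdots+a_d}\le\varepsilon^{|S|}.
\end{equation}

Summing over singletons gives $\int|U(x)|w(x)\dd\nu(x)\le2\varepsilon d$. Hence the sets with more than $d$ elements have total weight at most $2\varepsilon\le\theta/4$. At most $\binom{2d}d\le4^d$ sets of the form $U(x)$ have size at most $d$. Let $\mathcal U$ consist of those among them whose weight is at least $\theta4^{-d-1}$. Then $\mathcal U$ has total weight at least $\theta/2$, and its members are subsets of $Y:=\{1,\hdots,d\}^2$. By \eqref{eq:spread}, the normalized weights on $\mathcal U$ satisfy the hypothesis of Theorem \ref{thm:spread} with $\ell=d$ and our $\kappa$.

Let $W\subset Y$ contain each element independently with probability $p$. Let $J_s\in\{0,\hdots,d\}$ be maximal with $(s,1),\hdots,(s,J_s)\in W$, and put $R_s:=\rho_{J_s}$. These variables are independent, and their law does not depend on $\mu$ or $\nu$. By \eqref{eq:p},
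\begin{equation*}
 \E R_s-\rho\le\sum_{j\ge1}p^j\rho_j\le2p\rho\,\e^{\beta\rho}\le\frac1m .
\end{equation*}
With probability at least $1-\eta$, the set $W$ contains some $U\in\mathcal U$. Every $x$ with $U(x)=U$ then satisfies $j_s(x)\le J_s$ for all $s$ and so lies in $B$. Since $w\le8^{-d}$, this yields $\nu(B)\ge8^d\theta4^{-d-1}\ge2\theta$.
\end{proof}

The second ingredient replaces the random box by a cube.

\begin{lemma}\label{lem:concave}
Let $F$ be a real function on boxes which is monotone under inclusion, invariant under translations, and satisfies
\begin{equation}\label{eq:submod}
 F(B\cup B')+F(B\cap B')\le F(B)+F(B')
\end{equation}
whenever all four sets are boxes. Let $B$ be a random box whose side lengths are independent, take finitely many values, and have expectations at most $L$. Then $\E F(B)\le F([0,L)^d)$.
\end{lemma}

\begin{proof}
Put $\Phi(\ell_1,\hdots,\ell_d):=F(\prod_s[0,\ell_s))$. Apply \eqref{eq:submod} to a box and its translate by $he_s$, where $0<h<\ell_s$. This gives $\Phi(\ell+he_s)+\Phi(\ell-he_s)\le2\Phi(\ell)$. A monotone midpoint concave function on $(0,\infty)$ is concave, so $\Phi$ is concave in each variable separately. By independence, Jensen's inequality can be applied to one side length after the other. Monotonicity finishes the proof.
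\end{proof}

For a box $B$ and $y\in\R^d$ we write
\begin{equation*}
 I_y(B):=\{k\in\Z^d:q(k+y)\in B\}.
\end{equation*}
Then $I_y(B+qx)=I_{y-x}(B)$ for $x\in\R^d$, and $I_{y+r}(B)=I_y(B)-r$ for $r\in\Z^d$. For $y\in[0,1)^d$ and $Q_n:=[0,(n+1)q)^d$ we have $I_y(Q_n)=\{0,\hdots,n\}^d$.

\begin{thm}\label{thm:ingham}
Let $\gamma>0$, $0<\eta\le\frac12$, $n\in\N$, and
\begin{equation*}
 nq\ge\Big(\frac1\pi+\gamma\Big)\log\log\frac d\eta+C_\gamma .
\end{equation*}
Then every $q$-orthogonal exponential sum $f$ satisfies \eqref{eq:good} for all $b\in\Z^d$ outside a set of upper density at most $\eta$.
\end{thm}

\begin{proof}
Assume $\sum_j\|\hat f_j\|^2=1$. Let $\mathcal M_b$ denote the limit of the averages over $b\in\{-N,\hdots,N\}^d$ as $N\to\infty$, and define
\begin{equation*}
 F(B):=\int_{[0,1)^d}\mathcal M_b\min\Big\{2,\ q^d\sum_{k\in I_y(B)}\|f(b+k)\|^2\Big\}\dd y .
\end{equation*}
The mean exists because the minimum is an almost periodic function of $b$. It is a $\Z^d$-periodic step function of $y$, so $F$ is translation invariant. Moreover, $F$ is monotone, and \eqref{eq:submod} follows from the concavity of $\min\{2,\cdot\}$.

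Let $B$ be the random box of Lemma \ref{lem:box} for $m=\theta=1$, failure probability $\eta/2$, and equality in \eqref{eq:rho}. For every $b$ and $y$, the second entry of the minimum is the measure of $B$ under a translate of the flat measure \eqref{eq:muf}. It is therefore at least $2$ with probability at least $1-\eta/2$, and we get $\E F(B)\ge2-\eta$.

The sides of $B$ have expectation at most $2\rho+2$, which is at most $nq$ for a suitable $C_\gamma$. Lemma \ref{lem:concave} gives
\begin{equation*}
 \mathcal M_b\min\Big\{2,\ q^d\sum_{k\in b+\{0,\hdots,n\}^d}\|f(k)\|^2\Big\}=F(Q_n)\ge2-\eta .
\end{equation*}
Hence the minimum is less than one on a set of upper density at most $\eta$.
\end{proof}

We now show that neither the double logarithm nor its coefficient can be improved.

\begin{thm}\label{thm:sharp}
Let $0<\gamma<\frac1\pi$ and let $d$ be sufficiently large. Then there are $n$ and $q$ with
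\begin{equation*}
 nq\ge\Big(\frac1\pi-\gamma\Big)\log\log d
\end{equation*}
and a nonzero periodic $q$-orthogonal exponential sum which vanishes on $b+\{0,\hdots,n\}^d$ for all $b\in\Z^d$ outside a set of density at most $\e^{-\sqrt d}$.
\end{thm}

\begin{proof}
Put $L:=(\frac1\pi-\frac\gamma2)\log\log d$ and
\begin{equation*}
 N:=\lceil L^2\rceil,\quad P:=16N^2,\quad q:=\frac NP,\quad a:=\Big\lfloor\frac L{2q}\Big\rfloor,\quad n:=2a,\quad \ell:=\big\lceil2P\e^{\pi L+1}\big\rceil .
\end{equation*}
Then $nq\ge L-2q$ is as large as claimed. Let $I:=\{-a,\hdots,a\}\subset\Z_P:=\Z/P\Z$.

We first show that every real trigonometric polynomial $g$ of degree at most $N$ satisfies
\begin{equation}\label{eq:remez}
 \Big|\sum_{k\in I}g(k/P)\Big|\le\ell\sum_{k\in\Z_P\setminus I}|g(k/P)| .
\end{equation}
Passing to the even part preserves the left hand side and does not increase the right hand side. So let $g(x)=G(\cos2\pi x)$ with $\deg G\le N$. Put $\alpha:=2\pi(a+1)/P=O(1/L)$ and $J:=[-1,\cos\alpha]$, an interval of length at least one. Each point of $J$ is within $\pi/P$ of a point $\cos(2\pi k/P)\in J$ with $k\notin I$. Markov's inequality $\max_J|G'|\le2N^2\max_J|G|$ and $2\pi N^2/P<\frac12$ thus imply
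\begin{equation*}
 \max_J|G|\le2\max_{k\notin I}|g(k/P)| .
\end{equation*}
The affine map of $J$ onto $[-1,1]$ sends $1$ to $1+2\tan^2\frac\alpha2$. The extremal property of the Chebyshev polynomials therefore gives
\begin{equation*}
 \max_{[-1,1]}|G|\le\cosh\Big(2N\arsinh\tan\frac\alpha2\Big)\max_J|G|\le\e^{\pi L+1}\max_J|G|,
\end{equation*}
where we used $2N\tan\frac\alpha2=N\alpha(1+O(\alpha^2))=\pi L+o(1)$. Together with $|I|\le P$, this proves \eqref{eq:remez}.

By \eqref{eq:remez} and the Hahn--Banach theorem, there is $\psi\colon\Z_P\to[-\ell,\ell]$ with $\psi=1$ on $I$ and
\begin{equation*}
 \sum_{k\in\Z_P}\psi(k)\e^{2\pi\ii jk/P}=0,\qquad j=-N,\hdots,N .
\end{equation*}
On $\Z_P^\ell$ we define
\begin{equation}\label{eq:block}
 u_0(k):=1-\frac1\ell\sum_{s=1}^\ell\psi(k_s)\prod_{r\ne s}1_I(k_r).
\end{equation}
This function vanishes on $I^\ell$. It equals $1-\psi(k_s)/\ell\ge0$ if only the coordinate $k_s$ lies outside $I$, and it equals one if at least two coordinates do. Each summand contains a factor $\psi$, so $u_0$ and the constant $1$ have the same Fourier coefficients at all $j$ with $\|j\|_\infty\le N$.

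Choose $\lfloor d/\ell\rfloor$ disjoint blocks of $\ell$ coordinates, and let $u\colon\Z_P^d\to[0,\infty)$ be the product of the copies of $u_0$ on these blocks. Then
\begin{equation}\label{eq:gap}
 P^{-d}\sum_{k\in\Z_P^d}u(k)\e^{2\pi\ii jk/P}=\delta_{j,0},\qquad\|j\|_\infty\le N .
\end{equation}
Moreover, $u$ vanishes on $b+\{0,\hdots,n\}^d$ if $b\equiv(-a,\hdots,-a)$ modulo $P$ on at least one block. The other $b$ have density $(1-P^{-\ell})^{\lfloor d/\ell\rfloor}$. Since $\ell=O(L^4(\log d)^{1-\pi\gamma/2})$, we have $\ell P^\ell=d^{o(1)}$, and this density is at most $\e^{-\sqrt d}$ for large $d$.

Finally, let $(e_k)_{k\in\Z_P^d}$ be an orthonormal basis and $f(k):=\sqrt{u(k)}\,e_k$, extended periodically. This is an exponential sum with the parameters $t_j=j/P$, $j\in\{0,\hdots,P-1\}^d$, and the coefficients
\begin{equation*}
 \hat f_j=P^{-d}\sum_{k\in\Z_P^d}\sqrt{u(k)}\,\e^{2\pi\ii jk/P}e_k .
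\end{equation*}
We have $\langle\hat f_j,\hat f_{j'}\rangle=P^{-2d}\sum_ku(k)\e^{2\pi\ii(j-j')k/P}$, so $f$ is $q$-orthogonal by \eqref{eq:gap}.
\end{proof}

\begin{remark}
The exceptional cubes in Theorem \ref{thm:ingham} cannot be avoided. The single block \eqref{eq:block} lives in dimension $\ell=O(L^4\e^{\pi L})$ and vanishes on a cube with $nq=(\frac1\pi-o(1))\log\ell$. The proof of \cite[Thm.~2.4]{KMPO18} applies to all $q$-orthogonal sums. In this class, the order $\log d$ is thus correct for \emph{all} cubes, and the order $\log\log d$ is correct for \emph{most} cubes. Both lower bounds use vector coefficients, and we do not claim them for scalar sums.
\end{remark}

\subsection{Positive quadrature rules}\label{sec:quad}

A probability measure $\sigma$ on the torus $[0,1)^d$ is a positive quadrature rule of degree $n$ if $\int\e^{2\pi\ii kx}\dd\sigma(x)=0$ for all $k\in\Z^d$ with $0<\|k\|_\infty\le n$. The largest hole in the support of such a rule is studied in \cite{Ku26}. Our method determines the worst case size of a typical hole, and it also controls how the weights are distributed. We denote Lebesgue measure on the torus by $\lambda$.

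\begin{thm}\label{thm:quad}
Let $\gamma,h>0$, $0<\eta\le\frac12$, and let $\sigma$ be a positive quadrature rule of degree $n\in\N$.
\begin{enumerate}
 \item If $nh\ge(\frac1\pi+\gamma)\log\log\frac d\eta+C_\gamma$, then the points at distance more than $h/2$ from $\supp\sigma$ form a set of Lebesgue measure at most $\eta$.
 \item If $nh\ge(\frac1\pi+\gamma)\log(\frac1\eta\log\frac d\eta)+C_\gamma$, then there is a random pair $(x,y)$ with marginal distributions $\sigma$ and $\lambda$ such that $\Prob(|x-y|>h/2)\le\eta$.
\end{enumerate}
For fixed $\eta$, neither statement holds with a smaller constant in place of $\frac1\pi$.
\end{thm}

\begin{proof}
Define a periodic measure $\mu$ on $\R^d$ by
\begin{equation*}
 \int\varphi\dd\mu:=n^d\sum_{r\in\Z^d}\int\varphi(n(x+r))\dd\sigma(x).
\end{equation*}
For Schwartz functions, the right hand side equals $\sum_k\hat\varphi(k/n)\int\e^{2\pi\ii kx}\dd\sigma(x)$, so $\mu$ is flat.

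Let $E$ be a closed subset of the torus, $E_{h/2}$ its closed $h/2$-neighborhood, and $\tilde E:=n(E+\Z^d)$. The function
\begin{equation*}
 F(B):=\lambda\{x:(nx+B)\cap\tilde E\ne\emptyset\}
\end{equation*}
satisfies the assumptions of Lemma \ref{lem:concave}. Take $w$ and $B$ from Lemma \ref{lem:box} with $m=1$, failure probability $\eta/2$, a value of $\theta$ to be chosen, and equality in \eqref{eq:rho}. The function
\begin{equation*}
 g(x):=\int_{\tilde E}w(y-nx)\dd\mu(y)
\end{equation*}
takes values in $[0,1]$ and satisfies $\int g\dd\lambda=\sigma(E)$. If $g(x)\ge\theta$, then Lemma \ref{lem:box}, applied to translates of $\mu$ and of its restriction to $\tilde E$, shows that $nx+B$ meets $\tilde E$ with probability at least $1-\eta/2$. For $nh\ge2\rho+2$, Lemma \ref{lem:concave} yields
\begin{equation*}
 \lambda(E_{h/2})\ge F\big([-\tfrac{nh}2,\tfrac{nh}2)^d\big)\ge\E F(B)\ge\lambda\{g\ge\theta\}-\frac\eta2 .
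\end{equation*}

For i), take $E=\supp\sigma$ and $\theta=1$, so that $g\equiv1$. For ii), take $\theta=\eta/2$. Then $\lambda\{g\ge\theta\}\ge\sigma(E)-\eta/2$, and hence $\sigma(E)\le\lambda(E_{h/2})+\eta$ for all closed sets $E$. By Strassen's theorem \cite{St65}, these inequalities are equivalent to the existence of the required pair.

Finally, by \eqref{eq:gap}, the measure $P^{-d}\sum_ku(k)\delta_{k/P}$ from the proof of Theorem \ref{thm:sharp} is a positive rule of degree $N$. If $u$ vanishes on $b+\{0,\hdots,2a\}^d$, then the points within $1/(2P)$ of $(b+(a,\hdots,a))/P$ have distance more than $a/P$ from its support. These points make up all of the torus except for measure $\e^{-\sqrt d}$. With $h:=2a/P$ we have $Nh\ge L-2q$, which proves the last claim.
\end{proof}

\begin{remark}
Under the condition in ii), the quadrature error of any real function $g$ with Lipschitz constant one in the maximum norm is at most $h/2+\eta(\max g-\min g)$.
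\end{remark}

\subsection{Prony's method}\label{sec:prony}

The exceptional set in Theorem \ref{thm:ingham} depends on the coefficients, whereas Prony's method needs one cube which works for all of them. For unions of cosets we can close this gap. Here Lemma \ref{lem:concave} says that the rank of the Vandermonde matrix is concave in each partial degree, which complements the stagnation property \cite[Lem.~2.7]{KMPO18}. The last step of the proof is a linear algebra version of the familiar fact that $S+S$ is the whole group if $S$ contains more than half of a finite group.

\begin{thm}\label{thm:rank}
Let $\gamma>0$, and let the parameters be contained in a $q$-separated union of $m$ cosets of a finite subgroup $\Gamma\subset\R^d/\Z^d$. If
\begin{equation*}
 nq\ge\Big(\frac2\pi+\gamma\Big)\log(m\log d)+C_\gamma,
\end{equation*}
then $\rank A_n=M$.
\end{thm}

\begin{proof}
Full row rank passes to subsets of the parameters, so we may assume that the parameter set $X$ is the whole union. We first show that $n':=\lfloor n/2\rfloor$ satisfies
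\begin{equation}\label{eq:most}
 \rank A_{n'}\ge\tfrac34M .
\end{equation}
The function
\begin{equation*}
 F(B):=\int_{[0,1)^d}\dim\spn\{v(k):k\in I_y(B)\}\dd y
\end{equation*}
is monotone and satisfies \eqref{eq:submod}. It is translation invariant because $v(k+r)=\diag(z_j^r)v(k)$.

Identify $\C^M$ with the functions on $X$. This space is the orthogonal sum of the $m$-dimensional spaces
\begin{equation*}
 H_\chi:=\{c:c(t+g)=\chi(g)c(t)\text{ for all }t\in X,\ g\in\Gamma\},
\end{equation*}
where $\chi$ runs through the characters of $\Gamma$. Each column $v(k)$ lies in one of them.

Let $B_1,\hdots,B_m$ be independent copies of the box of Lemma \ref{lem:box} for our $m$, for $\theta=1$, $\eta=\frac14$, $\gamma/2$ in place of $\gamma$, and equality in \eqref{eq:rho}. Fix $y$ and $\chi$, put $E_0:=\{0\}$, and let $E_i$ be the span of those $v(k)\in H_\chi$ for which $k\in I_y(B_1)\cup\cdots\cup I_y(B_i)$. Condition on $B_1,\hdots,B_{i-1}$. If $E_{i-1}\ne H_\chi$, choose a unit vector $c\in H_\chi$ orthogonal to $E_{i-1}$. The scalar sum
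\begin{equation*}
 f(k):=\langle v(k),c\rangle=\sum_{j=1}^M\overline{c_j}z_j^k
\end{equation*}
is $q$-orthogonal and vanishes unless $v(k)\in H_\chi$. By Lemma \ref{lem:box}, applied to a translate of $\mu_f$, with probability at least $\frac34$ there is $k\in I_y(B_i)$ with $f(k)\ne0$. In that case $\dim E_i>\dim E_{i-1}$. Call step $i$ successful if $E_{i-1}=H_\chi$ or the dimension increases. Then $\dim E_m$ is at least the number of successful steps, so $\E\dim E_m\ge\frac34m$.

Let $B$ be the smallest box containing $B_1,\hdots,B_m$. Summing over $\chi$ and integrating over $y$ gives $\E F(B)\ge\frac34M$. The sides of $B$ are independent. Bounding a maximum of the excesses over $\rho$ by their sum shows that each side has expectation at most $2\rho+2$. For a suitable $C_\gamma$ this is at most $nq/2\le(n'+1)q$. Lemma \ref{lem:concave} and $F(Q_{n'})=\rank A_{n'}$ now prove \eqref{eq:most}.

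Suppose that $\rank A_n<M$. Then some $c\ne0$ is orthogonal to all columns of $A_n$. After projecting, we may assume $c\in H_\chi$ for some $\chi$. The support $X'$ of $c$ is then a union of at most $m$ cosets of $\Gamma$. By \eqref{eq:most}, applied to $X'$, the Vandermonde matrix $A'$ of order $n'$ on $X'$ has rank at least $\frac34|X'|$. On the other hand, the invertible matrix $D:=\diag(\overline{c(t)})_{t\in X'}$ satisfies
\begin{equation*}
 (A')^{\top}DA'=\big(\langle v(k+\ell),c\rangle\big)_{k,\ell\in\{0,\hdots,n'\}^d}=0 .
\end{equation*}
This forces $2\rank A'\le|X'|$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:prony}
Let the parameters be as in Theorem \ref{thm:rank} and let $\hat f_j\in\C\setminus\{0\}$. If $(n-1)q\ge(\frac2\pi+\gamma)\log(m\log d)+C_\gamma$, then $V(\ker T_n)=\{z_1,\hdots,z_M\}$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:rank} gives $\rank A_{n-1}=M$. By \cite[Thm.~2.8]{KMPO18}, this rank condition implies $V(\ker A_n)=\{z_1,\hdots,z_M\}$. In the factorization $T_n=A_n^*\diag(\hat f_j)A_n$ the first two factors are injective, so $\ker T_n=\ker A_n$.
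\end{proof}

\begin{remark}\label{rem:open}
The condition of Theorem \ref{thm:rank} does not involve the size of $\Gamma$, and it is $o(\log d)$ whenever $m=d^{o(1)}$. For $m=1$ it is a transference bound between a lattice and its dual in the maximum norm. That subject has its own methods, see \cite{Ba95} and the recent paper \cite{LeReRo26}, and we do not claim that our bound is optimal there.

A general parameter set only allows $m=M$. The concavity step and the doubling step hold for all parameter sets. What is missing is a version of Lemma \ref{lem:box} in which one random box gains a fixed proportion of the rank rather than one dimension per character.
\end{remark}

In one variable, $n\ge N-1$ gives full rank as soon as each of $N$ equal intervals holds at most one parameter, and no gap between the parameters is needed. Our last result shows that in several variables this weaker hypothesis forces a logarithm, even for a single coset. The construction combines Hermite's identity for sums of fractional parts with the binary tree example of Hoffman from discrepancy theory, see \cite{Ma99}.

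\begin{proposition}\label{prop:cell}
Let $d$ be a power of two and let $N\in4\N$. There is a coset of a finite subgroup of $\R^d/\Z^d$ with at most one point in each cell $(k+[0,1)^d)/N$, $k\in\Z^d$, for which $\rank A_n<M$ whenever $n\le\frac N2\log_2(2d)-2$.
\end{proposition}

\begin{proof}
For each dyadic interval $S\subset\{1,\hdots,d\}$ with $|S|\ge2$, let $h_S\in\Z^d$ equal $1$ on the left half of $S$, $-1$ on the right half, and $0$ elsewhere. Together with $h_0:=(1,\hdots,1)$, these vectors form an orthogonal basis $\mathcal H$ of $\R^d$. The set
\begin{equation*}
 X:=\{x\in\R^d:h\cdot x\in\tfrac12+2\Z\text{ for all }h\in\mathcal H\}
\end{equation*}
is a translate of a lattice containing $N\Z^d$. We take the points of $X/N$ modulo $\Z^d$ as parameters. They form a coset of a finite subgroup $\Gamma$.

For $x\in X$ and every dyadic interval $S$, the numbers $x_s$, $s\in S$, form a coset of $|S|^{-1}\Z$ modulo one. This is trivial for $|S|=1$. If the halves of $S$ give the cosets $\alpha+\ell^{-1}\Z$ and $\beta+\ell^{-1}\Z$, where $|S|=2\ell$, then $\ell(\alpha-\beta)\equiv h_S\cdot x\equiv\frac12$ modulo one, and their union is a coset of $(2\ell)^{-1}\Z$. Consequently, the fractional parts of the $x_s$, $s\in S$, add up to a number in $\frac{|S|-1}2+[0,1)$. If $x,x'\in X$ lie in the same cube $k+[0,1)^d$, it follows that $h\cdot(x-x')\in(-2,2)\cap2\Z$ for all $h\in\mathcal H$. Hence $x=x'$.

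Two frequencies induce the same character of $\Gamma$ if and only if their difference lies in $\frac N2\sum_{h\in\mathcal H}\Z h$. The frequencies equivalent to $k_0:=\frac N4\sum_hh$ are thus $k=\frac N4\sum_ha_hh$ with odd integers $a_h$. Starting from $S=\{1,\hdots,d\}$, pass repeatedly to the half of $S$ on which $a_{h_S}h_S$ has the sign of $a_{h_0}$. This ends at a coordinate $s$ with $|k_s|\ge\frac N4\log_2(2d)$. Therefore $v(k_0)$ is orthogonal to all $v(k)$ with $\|k\|_\infty\le\frac N4\log_2(2d)-1$. Shifting this cube of frequencies does not change the rank, and the claim follows.
\end{proof}

\section{Summary}

On typical cubes, Ingham's inequality for $q$-orthogonal exponential sums has a sharp transition at $nq=\frac1\pi\log\log d$, and the logarithmic condition is needed only for a rare set of cubes. Positive quadrature rules show the same transition, both for typical holes and for transport to Lebesgue measure. For separated unions of $m$ cosets, Prony's method succeeds under a condition of order $\log(m\log d)$, while one parameter per grid cell can require order $\log d$. The correct growth in $d$ for arbitrary separated parameters remains open.

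\end{document}
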